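# SEMILOCAL CONVERGENCE OF NEWTON'S METHOD FOR SINGULAR ANALYTIC SYSTEMS WITH KNOWN SYZYGIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove a semilocal theorem for complex analytic systems $F(x)=0$ with no assumption on the rank of $F'$, the number of equations, or the singularities of the solution set. We assume instead that a matrix $S$ with $FS=0$ is known. Two strict inequalities, $\theta<1$ and $\eta<1$, involving Taylor coefficients at a starting point, imply that $F$ has exact zeros in a given polydisc. They determine the dimension of the solution set, and the number of zeros when this dimension is zero. Newton's method, applied to an auxiliary square system, then converges with error at most $\theta^{2^k}$ and yields points that approach the solution set R-quadratically. If $F\not\equiv0$ and the columns of $S$ generate the local syzygies of $F$, the inequalities can be met near every zero. At isolated zeros of square systems, $S$ is given by $F$ itself.

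## 1. INTRODUCTION

Let $F=(f_1,\dots,f_m)$ be a row of holomorphic functions on an open set $\mathcal D\subseteq\mathbb C^n$. We want to decide, from data at a point $x_0$, that

$$F(x)=0 \tag{1.1}$$

has a solution nearby, and to approximate a solution quickly. The solution may be multiple, nonisolated, or a singular point of the solution set.

Dedieu and Kim [5], Xu and Li [22], and Argyros and Hilout [3] give semilocal criteria for the iteration

$$x_{k+1}=x_k-F'(x_k)^+F(x_k), \tag{1.2}$$

where $^+$ denotes the Moore–Penrose inverse. These criteria require $F'$ to have constant rank. Moreover, their limit is only known to satisfy $F'(x)^+F(x)=0$.

Better estimates cannot remove the second restriction. Adding a small constant to $F$ preserves strict inequalities, but it may destroy every zero. Some exact information is therefore needed. Hauenstein and Sottile [14] recorded the certification of zeros of overdetermined systems as an open problem.

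The exact information used here is a holomorphic matrix $S$ with

$$F(x)S(x)=0\qquad(x\in\mathcal D). \tag{1.3}$$

Its columns are called *syzygies* of $F$. We construct a test from $F$ and $S$, and prove the following.

- **(a)** If the test is passed, (1.1) has exact complex solutions in a given polydisc. The test gives the dimension of the solution set and, in dimension zero, the number of solutions with multiplicities (Theorem 3.4).
- **(b)** Under the same condition, Newton's method converges for an explicit auxiliary square system. Its error bound $\theta^{2^k}$ does not involve $n$, $m$ or the multiplicity. Solutions of (1.1) are recovered from it with R-order two (Theorem 3.4).
- **(c)** If $S$ generates the local syzygies at a zero near which $F\not\equiv0$, a test is passed at all nearby starting points, whatever the singularity (Theorem 3.6, Corollary 3.7).
- **(d)** For an analytic family with such an $S$, arbitrarily small tests certify exactly those isolated zeros that persist when the parameters vary (Corollary 3.8).

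Earlier methods cover parts of this problem. Zeng [23] removes the constant rank assumption near a semiregular zero, whose existence is presupposed. Deflation [11], [15], [17] restores quadratic convergence at multiple zeros. However, it produces overdetermined systems, and a test on a square subsystem does not by itself show that the other equations vanish. The certificate of [18] concerns a multiple zero of a nearby system. For square systems, clusters of zeros are located and approximated in [10] when the corank is one, and are isolated by Rouché's theorem in [4]. Isolated zeros of overdetermined polynomial systems are certified in [1] by exact univariate representations, and in [7] by global information on square subsystems. We know of no earlier semilocal criterion for Newton's method with property (c).

The ingredients are classical. Lemma 2.1 is the division theorem of Grauert and Hironaka [12]. Lemma 2.3 is a normed form of Buchberger's criterion, and of the principle that a deformation is flat when relations lift [8], [13]. The auxiliary system uses border bases [19], which are combined with Newton's method in [15], [18] and with Hensel's lemma in [2]. Lemma 2.4 is a componentwise form of Kantorovich's majorant principle [16]; see also [9]. The contribution is the test and properties (a)–(d).

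The results have limits. The matrix $S$ must be supplied, and computing it can be expensive. We do not bound the size of the neighborhood in (c). Newton's method is applied to the auxiliary system, and we make no claim about (1.2).

Section 2 contains four lemmas. Section 3 states the test and proves the main results. Section 4 treats special cases and examples.

## 2. PRELIMINARY RESULTS

Let $\mathbb D$ be the closed unit disc. Let $\mathcal B$ be the Banach algebra of series $f=\sum_{a\in\mathbb N^n}f_au^a$ with

$$\|f\|=\sum_a|f_a|<\infty .$$

Its maximal ideals are the kernels of the evaluations at points of $\mathbb D^n$. Multiplication by a monomial preserves the norm. We give $\mathcal B^K$ the sum norm and write $e_1,\dots,e_K$ for its unit vectors. Inequalities between real vectors or matrices, and moduli, are taken componentwise.

Fix exponents $a_1,\dots,a_N\in\mathbb N^n$, and set

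$$\Delta_i=(a_i+\mathbb N^n)\setminus\bigcup_{j<i}(a_j+\mathbb N^n),\qquad \Delta=\mathbb N^n\setminus\bigcup_i\Delta_i .$$

Let $\mathcal B_\Delta$ consist of the series supported in $\Delta$. Fix also a row $G=(g_1,\dots,g_K)$ of elements of $\mathcal B$, with $K\ge N$. Write $(G)$ for the ideal it generates, and put

$$\theta=\max_{i\le N}\|g_i-u^{a_i}\|. \tag{2.1}$$

Let $\mathcal Q$ be the space of $q\in\mathcal B^K$ such that $u^{a_i}q_i$ is supported in $\Delta_i$ for $i\le N$, and $q_i=0$ for $i>N$.

**Lemma 2.1.** *If $\theta<1$, every $f\in\mathcal B$ has a unique representation $f=Gq+r$ with $q\in\mathcal Q$ and $r\in\mathcal B_\Delta$. Moreover,*

$$(1-\theta)\|q\|+\|r\|\le\|f\|. \tag{2.2}$$

*Proof.* The map $(q,r)\mapsto\sum_{i\le N}u^{a_i}q_i+r$ is an isometry of $\mathcal Q\oplus\mathcal B_\Delta$, with the sum norm, onto $\mathcal B$. Its value differs from $Gq+r$ by at most $\theta\|q\|$. A Neumann series gives invertibility, and the triangle inequality gives (2.2). $\square$

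**Definition 2.2.** Let $a_{ij}$ be the componentwise maximum of $a_i$ and $a_j$. For $j\le N$, the *model relations of index $j$* are

$$\sigma_{ij}=u^{a_{ij}-a_j}e_j-u^{a_{ij}-a_i}e_i\qquad(1\le i<j).$$

For $j>N$, the only model relation of index $j$ is $e_j$.

A *lifting* assigns to each model relation $\sigma$ a vector $s_\sigma\in\mathcal B^K$ with $Gs_\sigma=0$. Given a lifting, define the $K\times K$ matrix $H$ by

$$H_{kj}=\max\{\|(s_\sigma-\sigma)_k\|:\ \sigma\text{ has index }j\},$$

where an empty maximum is $0$. We denote the spectral radius of $H$ by $\eta$.

**Lemma 2.3.** *If $\theta<1$ and $\eta<1$, then $\mathcal B=(G)\oplus\mathcal B_\Delta$. The projection onto $\mathcal B_\Delta$ has norm at most $1$.*

*Proof.* We define bounded operators $P,R$ on $\mathcal B^K$ by their values at the vectors $v=u^be_j$.

- If $j\le N$ and $b+a_j\in\Delta_j$, put $Pv=v$ and $Rv=0$.
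- If $j\le N$ and $b+a_j\in\Delta_i$ with $i<j$, put $Pv=u^{b+a_j-a_i}e_i$ and $Rv=u^{b+a_j-a_{ij}}s_{\sigma_{ij}}$.
- If $j>N$, put $Pv=0$ and $Rv=u^bs_{e_j}$.

Then $P$ takes values in $\mathcal Q$, and $GR=0$. In each case $v-Pv-Rv$ is either zero or a monomial times $\sigma-s_\sigma$, where $\sigma$ has index $j$. Hence $E=I-P-R$ satisfies

$$\|(Ev)_k\|\le\sum_jH_{kj}\|v_j\|\qquad(v\in\mathcal B^K).$$

Since $\eta<1$, the series $\sum_l E^l$ converges, so $P+R$ is invertible. Therefore

$$(G)=G(P+R)\mathcal B^K=GP\mathcal B^K\subseteq G\mathcal Q\subseteq(G).$$

Now apply Lemma 2.1. $\square$

In the next lemma, a finite-dimensional coordinate space carries a norm such that $|c|\le|c'|$ implies $\|c\|\le\|c'\|$. Its closed unit ball is $\mathcal U$, and $\mathcal U_+$ is the nonnegative part of $\mathcal U$.

**Lemma 2.4.** *Let $\Theta$ and $\widehat\Theta$ be maps of this space given by power series. Assume that each coefficient of $\widehat\Theta$ is at least the modulus of the corresponding coefficient of $\Theta$, and that $\|\widehat\Theta(t)\|\le\theta<1$ on $\mathcal U_+$. Then $\Theta$ has exactly one fixed point $c^*$ in $\mathcal U$. The Newton sequence*

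$$c^{(0)}=0,\qquad c^{(k+1)}=c^{(k)}+\big(I-\Theta'(c^{(k)})\big)^{-1}\big(\Theta(c^{(k)})-c^{(k)}\big) \tag{2.3}$$

*is well defined, and*

$$\|c^{(k)}\|\le\theta,\qquad\|c^{(k)}-c^*\|\le\theta^{2^k}\qquad(k\ge0).$$

*Proof.* Brouwer's theorem on the ball of radius $\theta$ gives a fixed point. Let $c^*$ be any fixed point in $\mathcal U$.

Choose $\vartheta\in(\theta,1)$ and a strictly positive vector $\pi$ with $\|\pi\|\le\vartheta-\theta$. The map $t\mapsto(\widehat\Theta(t)+\pi)/\vartheta$ is monotone and sends $\mathcal U_+$ into itself. Since $|c^*|\le\widehat\Theta(|c^*|)$, its iterates starting from $|c^*|$ increase. By monotone convergence their limit $w\in\mathcal U_+$ is a fixed point of this map. Thus $w$ is strictly positive, and

$$|c^*|\le\widehat\Theta(w)\le\vartheta w. \tag{2.4}$$

For $0\le t\le\vartheta w$ and $0\le s\le w-t$, write

$$\widehat\Theta(t+s)=\widehat\Theta(t)+\widehat\Theta'(t)s+R_t(s).$$

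The series $R_t$ has nonnegative coefficients and no terms of degree less than two. If $|c|\le t$, this expansion dominates the expansion of $\Theta$ at $c$ coefficientwise.

Let $t_k$ be the sequence (2.3) for $\widehat\Theta$. We prove by induction that both sequences are defined and that

$$\begin{gathered}|c^{(k)}|\le t_k\le\vartheta w,\qquad|\Theta(c^{(k)})-c^{(k)}|\le\widehat\Theta(t_k)-t_k,\\ |c^*-c^{(k)}|\le\vartheta^{2^k}(w-t_k).\end{gathered} \tag{2.5}$$

For $k=0$ this follows from (2.4). Assume (2.5) for some $k$. Then $t_k\le\widehat\Theta(t_k)$, so

$$\widehat\Theta'(t_k)(w-t_k)\le\widehat\Theta(w)-\widehat\Theta(t_k)\le\vartheta(w-t_k).$$

The vector $w-t_k$ is strictly positive. Hence $\widehat\Theta'(t_k)$ has spectral radius at most $\vartheta$. By Neumann series, $B=(I-\widehat\Theta'(t_k))^{-1}$ and $(I-\Theta'(c^{(k)}))^{-1}$ exist, and

$$|(I-\Theta'(c^{(k)}))^{-1}|\le B.$$

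It follows that $|c^{(k+1)}-c^{(k)}|\le t_{k+1}-t_k$, and so $|c^{(k+1)}|\le t_{k+1}$.

For $t_k\le s\le w$, the definition of $t_{k+1}$ gives

$$s-t_{k+1}=B\big(s-\widehat\Theta(s)+R_{t_k}(s-t_k)\big).$$

Taking $s=\vartheta w$ and then $s=w$, and using (2.4), we obtain

$$t_{k+1}\le\vartheta w,\qquad BR_{t_k}(w-t_k)\le w-t_{k+1}.$$

Comparison of the Taylor remainders now yields

$$|\Theta(c^{(k+1)})-c^{(k+1)}|\le R_{t_k}(t_{k+1}-t_k)=\widehat\Theta(t_{k+1})-t_{k+1}$$

and

$$|c^*-c^{(k+1)}|\le BR_{t_k}\big(\vartheta^{2^k}(w-t_k)\big)\le\vartheta^{2^{k+1}}(w-t_{k+1}).$$

This closes the induction. Take norms in (2.5) and let $\vartheta$ decrease to $\theta$. The sequence (2.3) does not depend on the choice of $c^*$, so $c^*$ is unique. $\square$

The last lemma is an eigenvalue bound of Ostrowski–Elsner type.

**Lemma 2.5.** *Let $A,B$ be $\mu\times\mu$ matrices whose columns have $\ell_1$-norm at most $1$. Suppose that the columns of $A-B$ have $\ell_1$-norm at most $\varepsilon$. Then every eigenvalue of $A$ is within $3\varepsilon^{1/\mu}$ of an eigenvalue of $B$.*

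*Proof.* An eigenvalue $z$ of $A$ satisfies $|z|\le1$. Change $zI-A$ into $zI-B$ one column at a time. A determinant is bounded by the product of the $\ell_1$-norms of its columns, so $|\det(zI-B)|\le\mu2^{\mu-1}\varepsilon\le3^\mu\varepsilon$. $\square$

## 3. SEMILOCAL CONVERGENCE OF NEWTON'S METHOD

Let $0\le d<n$ and $p=n-d$. Write $u=(u',z)\in\mathbb C^d\times\mathbb C^p$.

**Definition 3.1.** A *test of dimension $d$ at $x_0$* consists of the following data.

1. An invertible matrix $T$ with $x_0+T\mathbb D^n\subset\mathcal D$. We regard $F$ as a row over $\mathcal B$ through the substitution $x=x_0+Tu$.
2. Monomials $u^{a_1},\dots,u^{a_N}$, each of which involves some $z_j$. A power of every $z_j$ must occur among them.
3. A row $G$ with $(G)=(F)$, together with a lifting.

The test is *passed* if

$$\theta<1\qquad\text{and}\qquad\eta<1. \tag{3.1}$$

It is *free* if no $u^{a_i}$ involves $u'$. Every test of dimension $0$ is free. We put

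$$\Lambda=\{\lambda\in\mathbb N^p:(0,\lambda)\in\Delta\},\qquad\mu=\#\Lambda .$$

By item 2, $\Lambda$ is finite and contains $0$.

**Remark 3.2.** Suppose that (1.3) holds. Choose *arbitrary* polynomial multipliers, namely an $m\times N$ matrix $C$ and vectors $v_\sigma,w_\sigma$. Put

$$G=(FC,\ F),\qquad s_\sigma=\begin{pmatrix}v_\sigma\\ Sw_\sigma-Cv_\sigma\end{pmatrix}. \tag{3.2}$$

Then $(G)=(F)$ and $Gs_\sigma=0$ automatically. We say that such a test is *built from $S$*.

The numbers $\theta$ and $\eta$ depend continuously on $x_0$, $T$, the multipliers, and the pair $(F,S)$. For $x_0$ and $T$ this follows from Cauchy's estimates on a slightly larger polydisc. Hence (3.1) survives rounding, and it survives small perturbations of $(F,S)$ that preserve (1.3). For polynomial data, $\theta$ and the entries of $H$ are maxima of finite sums.

**Definition 3.3.** Fix a test and a point $\xi\in\mathbb D^d$. Let $\varepsilon_1,\dots,\varepsilon_p$ be the unit exponents in $\mathbb N^p$, and let

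$$\partial\Lambda=\{\lambda+\varepsilon_j:\lambda\in\Lambda,\ 1\le j\le p\}\setminus\Lambda .$$

For $b\in\partial\Lambda$, choose $i$ with $a_i=(0,\alpha)\le(0,b)$, and put

$$\tau_b(z)=z^b-z^{b-\alpha}g_i(\xi,z)=\sum_a\tau_{b,a}z^a .$$

Then $\|\tau_b\|\le\theta$.

The unknown is $c=(c_b)_{b\in\partial\Lambda}$ with $c_b\in\mathbb C^\Lambda$, and its norm is $\|c\|=\max_b\|c_b\|_1$. Write $[\lambda]$ for the basis vectors of $\mathbb C^\Lambda$. Define $\mu\times\mu$ matrices by

$$M_j(c)[\lambda]=\begin{cases}[\lambda+\varepsilon_j]&\text{if }\lambda+\varepsilon_j\in\Lambda,\\ c_{\lambda+\varepsilon_j}&\text{otherwise.}\end{cases}$$

For $a\in\mathbb N^p$, let $M(c)^a$ be the product of the corresponding powers of $M_1(c),\dots,M_p(c)$, in this order. The *auxiliary system* is

$$c=\Theta(c),\qquad\Theta_b(c)=\sum_a\tau_{b,a}\,M(c)^a[0]. \tag{3.3}$$

It is square, with at most $p\mu^2$ unknowns. Finally, put

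$$Z_\xi=\{z\in\mathbb D^p:F(x_0+T(\xi,z))=0\}.$$

Distances in $\mathbb C^p$ are measured in the maximum norm. The multiplicity of $z\in Z_\xi$ is the dimension of the algebra of holomorphic germs at $z$ modulo these equations.

**Theorem 3.4.** *Suppose that a test of dimension $d$ is passed, and let $\xi\in\mathbb D^d$.*

**(a)** *The set $Z_\xi$ has at least one and at most $\mu$ points, all interior to $\mathbb D^p$. The zero set of $F$ in the interior of $x_0+T\mathbb D^n$ has dimension $d$. If the test is free, $Z_\xi$ has exactly $\mu$ points counted with multiplicity.*

**(b)** *Newton's method (2.3) for the system (3.3) is well defined and converges to a solution $c^*$, with*

$$\|c^{(k)}-c^*\|\le\theta^{2^k}\qquad(k\ge0). \tag{3.4}$$

**(c)** *Let $E_k\subset\mathbb D^p$ be the Cartesian product of the spectra of $M_1(c^{(k)}),\dots,M_p(c^{(k)})$. For every $k$, each point of $Z_\xi$ is within $3\theta^{2^k/\mu}$ of $E_k$. If $z^{(k)}$ minimizes a fixed norm of $F(x_0+T(\xi,z))$ over $E_k$, then for all sufficiently large $k$,*

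$$\operatorname{dist}(z^{(k)},Z_\xi)\le3\,\theta^{2^k/\mu}. \tag{3.5}$$

**(d)** *If the test is free, the matrices $M_j(c^*)$ commute. Their joint eigenvalues are the points of $Z_\xi$, with multiplicities. If $\bar z$ is the mean of these $\mu$ points, then*

$$\Big|\frac1\mu\operatorname{tr}M_j(c^{(k)})-\bar z_j\Big|\le\theta^{2^k}\qquad(k\ge0,\ 1\le j\le p). \tag{3.6}$$

*Proof.* (a) Let $\mathcal A=\mathcal B/(F)$, and let $\mathcal B'$ be the algebra of series in $u'$ alone. By Lemma 2.3, $\mathcal B_\Delta$ maps bijectively onto $\mathcal A$.

Every $u^{a_i}$ involves $z$, so $\mathcal B'\subseteq\mathcal B_\Delta$. Thus $\mathcal B'$ is a subring of $\mathcal A$. If $(\alpha,\lambda)\in\Delta$, then $\lambda\in\Lambda$. Therefore

$$\mathcal A=\sum_{\lambda\in\Lambda}\mathcal B'z^\lambda, \tag{3.7}$$

and $\mathcal A$ is a finite extension of $\mathcal B'$.

By the lying-over theorem [8], some maximal ideal of $\mathcal A$ lies over the kernel of evaluation at $\xi$. It comes from a point $(\xi,z)\in\mathbb D^n$ at which $F$ vanishes. So $Z_\xi$ is nonempty.

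Evaluations at distinct points of $Z_\xi$ are linearly independent on $\mathcal A$. By (3.7), they remain independent on the span of the $\mu$ monomials $z^\lambda$. Hence $\#Z_\xi\le\mu$.

If $u^{a_i}=z_j^l$, then $|z_j|^l\le\theta<1$ at every zero. So the points of $Z_\xi$ are interior. The zero set in the open polydisc thus projects onto the interior of $\mathbb D^d$ with finite fibers, and has dimension $d$.

Suppose that the test is free. The substitution $u'=\xi$ is an algebra homomorphism that does not increase norms, and it fixes the monomials $u^{a_i}$ and the model relations. It therefore gives a passed test of dimension $0$, and we may assume $d=0$.

Now $\dim\mathcal A=\mu$, and $\mathcal A$ is a product of local algebras $\mathcal A_\zeta$, one for each zero $\zeta$. Let $\mathfrak m_\zeta$ be the ideal generated by the functions $z_j-\zeta_j$. Since $\mathcal A$ is spanned by monomials,

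$$\mathcal A_\zeta=\mathcal B/\big((F)+\mathfrak m_\zeta^k\big)\qquad(k\ge\mu).$$

The divided difference at $z_j=\zeta_j$ is an operator on $\mathcal B$ of norm at most $(1-|\zeta_j|)^{-1}$. So Taylor's formula at $\zeta$ holds with remainder in $\mathcal B$. If $\mathcal O_\zeta$ is the algebra of germs at $\zeta$, it follows that

$$\mathcal A_\zeta=\mathcal O_\zeta/\big((F)+\mathfrak m_\zeta^k\big)\qquad(k\ge\mu).$$

By Nakayama's lemma, $\mathcal A_\zeta=\mathcal O_\zeta/(F)$. The multiplicities therefore add up to $\mu$.

(b) If $\|c\|\le1$, every $M_j(c)$ has $\ell_1$ operator norm at most $1$. The entries of $M(c)^a[0]$ are polynomials in $c$ with nonnegative coefficients. Hence

$$\widehat\Theta_b(c)=\sum_a|\tau_{b,a}|\,M(c)^a[0]$$

satisfies the hypotheses of Lemma 2.4, which gives (3.4). The same bound shows that the series (3.3) converges uniformly on $\mathcal U$.

(c) Let $z\in Z_\xi$, and define a linear form $\phi$ on $\mathbb C^\Lambda$ by $\phi([\lambda])=z^\lambda$. The set

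$$\mathcal K=\{c\in\mathcal U:\ \phi(c_b)=z^b\text{ for all }b\in\partial\Lambda\}$$

is compact and convex. It contains the point with $c_b=z^b[0]$.

For $c\in\mathcal K$ we have $\phi\circ M_j(c)=z_j\phi$. Consequently

$$\phi(\Theta_b(c))=\tau_b(z)=z^b,$$

because $G$ vanishes at $(\xi,z)$. Thus $\Theta$ maps $\mathcal K$ into itself. Brouwer's theorem and the uniqueness in Lemma 2.4 give $c^*\in\mathcal K$. In particular, $z_j$ is an eigenvalue of $M_j(c^*)$.

So $Z_\xi$ is contained in the finite set $E_*$ formed from the spectra of the $M_j(c^*)$. By (3.4) and Lemma 2.5, the Hausdorff distance between $E_k$ and $E_*$ is at most $3\theta^{2^k/\mu}$. This proves the first assertion.

Since $Z_\xi$ is nonempty, the minimal residual over $E_k$ tends to zero. On the finite set $E_*\setminus Z_\xi$, the residual is bounded away from zero. Hence, for large $k$, a point of $E_*$ nearest to $z^{(k)}$ belongs to $Z_\xi$. This proves (3.5).

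(d) We may again assume $d=0$. Let $c_b$ be the coordinate vector of $z^b$ in the basis $(z^\lambda)_{\lambda\in\Lambda}$ of $\mathcal A$. Lemma 2.3 gives $\|c\|\le1$, and $M_j(c)$ is the matrix of multiplication by $z_j$.

By continuity of the projection in Lemma 2.3, $\Theta_b(c)$ is the coordinate vector of $\tau_b$. Since $z^b-\tau_b\in(F)$, we get $\Theta(c)=c$, and so $c=c^*$.

On $\mathcal A_\zeta$, multiplication by $z_j-\zeta_j$ is nilpotent. This identifies the joint eigenvalues. Each diagonal entry of $M_j(c^{(k)})-M_j(c^*)$ has modulus at most $\theta^{2^k}$, which gives (3.6). $\square$

**Remark 3.5.** Neither constant in (3.1) can be increased. Take $n=N=1$ and $u^{a_1}=z$. The row $G=(z-\theta)$ has no zero in $\mathbb D$ when $\theta>1$. The row $G=(z,1)$, with the zero lifting, has $\theta=0$, $\eta=1$, and no zero.

We turn to the converse. The columns of $S$ *generate the syzygies at $x^*$* if every vector of germs $s$ at $x^*$ with $Fs=0$ has the form $Sw$ for a vector of germs $w$.

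**Theorem 3.6.** *Write $x=(x',x'')\in\mathbb C^d\times\mathbb C^p$. Let $x^*$ be a zero of $F$ such that*

- *the zero set has dimension $d$ at $x^*$;*
- *$x^*$ is an isolated zero on the slice through $x^*$ on which $x'$ is constant;*
- *the columns of $S$ generate the syzygies at $x^*$.*

*Let $\varepsilon>0$. Then there are monomials, a diagonal matrix $T$ with $\|T\|<\varepsilon$, and polynomial multipliers with the following property. At every $x_0$ in a neighborhood of $x^*$, these data define a test of dimension $d$, built from $S$, with $\theta<\varepsilon$ and $\eta<\varepsilon$.*

*The entries of $T$ and the coefficients of the multipliers can be taken in $\mathbb Q(\mathrm i)$. The number $\mu$ is the multiplicity of $x^*$ on its slice. If $d=0$ and the local ideal of $F$ contains the $\ell$-th power of the maximal ideal, multipliers of degree at most $2\ell$ suffice.*

*Proof.* Put $y=x-x^*=(y',y'')$. Let $\mathcal O$ be the algebra of convergent series in $y$, with maximal ideal $\mathfrak m$. Let $I\subseteq\mathfrak m$ be the ideal generated by $F$, and let $I''$ be its restriction to $y'=0$. For some $\ell\ge1$, the ideal $I''$ contains all monomials in $y''$ of degree $\ell$.

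*Step 1: the monomials.* Choose weights $\omega_1,\dots,\omega_n$, linearly independent over $\mathbb Q$, with

$$\omega_j>2\ell\quad(j\le d),\qquad1\le\omega_j<1+\frac1{2\ell}\quad(j>d).$$

For $0\ne\varphi\in\mathcal O$, let $\nu(\varphi)$ be the exponent $a$ in its support with least weight $\omega\cdot a$. The set $\nu(I\setminus\{0\})$ is stable under addition of $\mathbb N^n$. By Dickson's lemma it has finitely many minimal elements $a_1,\dots,a_N$. None of them is zero, and the complement of this set is $\Delta$.

Every monomial in $y''$ of degree at most $\ell$ has smaller weight than every monomial involving $y'$. So each $(0,b)$ with $|b|=\ell$ lies outside $\Delta$, and a power of every variable in $y''$ occurs among the $y^{a_i}$.

The same comparison shows that $\Lambda$ is the complement of $\nu(I''\setminus\{0\})$. Gaussian elimination on polynomials of degree less than $\ell$ then shows that $\mu$ is the codimension of $I''$, that is, the multiplicity on the slice.

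*Step 2: division of germs.* Choose $\gamma_i\in I$ whose term of least weight is $y^{a_i}$. Write $(\gamma_1,\dots,\gamma_N)=FC$, where $C$ is a matrix of germs. For a germ $\varphi$ and small $\delta>0$, put

$$\varphi_\delta(u)=\varphi(\delta^{\omega_1}u_1,\dots,\delta^{\omega_n}u_n)\in\mathcal B .$$

If all terms of $\varphi$ have weight greater than $W$, dominated convergence gives

$$\|\varphi_\delta\|=o(\delta^W)\qquad(\delta\to0). \tag{3.8}$$

Set

$$\Gamma=(FC,F),\qquad D=\operatorname{diag}(\delta^{\omega\cdot a_1},\dots,\delta^{\omega\cdot a_N},1,\dots,1),\qquad G=\Gamma_\delta D^{-1}.$$

By (3.8), the number $\theta=\theta(\delta)$ of this row tends to zero.

Let $\varphi\in\mathcal O$. Lemma 2.1, applied at one sufficiently small scale, gives germs $q$ and $r$ with $\varphi=\Gamma q+r$. Here $r$ is supported in $\Delta$, and $q$ satisfies the support conditions defining $\mathcal Q$. These conditions are invariant under scaling. By uniqueness, the same germs give the decomposition at every smaller scale. Hence, for all small $\delta$,

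$$\|Dq_\delta\|\le\frac{\|\varphi_\delta\|}{1-\theta(\delta)}. \tag{3.9}$$

If $\varphi\in I$, then $r\in I$. This forces $r=0$, since otherwise $\nu(r)$ would lie both inside and outside $\Delta$.

The decomposition also shows that the monomials with exponent in $\Delta$ and degree less than $k$ span $\mathcal O/(I+\mathfrak m^k)$. If some $y^{a_i}$ involved only $y'$, there would be $O(k^{d-1})$ such monomials. The Hilbert–Samuel theorem [8] would give $\dim\mathcal O/I<d$, contrary to the hypothesis. Thus item 2 of Definition 3.1 holds.

*Step 3: the lifting.* Let $\sigma$ be a model relation, written in the variable $y$. Put $\rho=\omega\cdot a_{ij}$ if $\sigma=\sigma_{ij}$, and $\rho=0$ if $\sigma=e_j$. Then $\delta^{-\rho}D\sigma_\delta=\sigma(u)$.

The germ $\Gamma\sigma$ belongs to $I$. Step 2 gives $\Gamma\sigma=\Gamma q$, so $\sigma-q$ is a syzygy of $\Gamma$. Write it as $(v,t)$, where $v$ has $N$ components. Then $F(Cv+t)=0$, so by hypothesis $t=Sw-Cv$ for a vector of germs $w$.

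Define

$$s_\sigma=\delta^{-\rho}D(\sigma-q)_\delta .$$

After the corresponding rescaling of $C$, $v$ and $w$, the row $G$ and the vector $s_\sigma$ have the form (3.2). By (3.9),

$$\|s_\sigma-\sigma\|\le\frac{\|G\sigma\|}{1-\theta(\delta)}.$$

For $\sigma=\sigma_{ij}$ we have $\|G\sigma\|\le2\theta(\delta)$. For $\sigma=e_{N+l}$ we have $\|G\sigma\|=\|(f_l)_\delta\|$, which tends to zero because $F(x^*)=0$. Hence $\eta\to0$ as $\delta\to0$.

*Step 4: polynomial multipliers.* Let $W=\max_{i\le j}\omega\cdot a_{ij}$. Before rescaling, delete from $C$ and from every $v$ and $w$ the terms of weight greater than $W$. This changes $\Gamma$ and the vectors $(v,Sw-Cv)$ only by terms of weight greater than $W$. The rescaling factors are at most $\delta^{-W}$. By (3.8), we still have $\theta\to0$ and $\eta\to0$.

If $d=0$, then $|a_i|\le\ell$, so $W<2\ell+1$. The remaining terms therefore have degree at most $2\ell$.

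Finally, fix a small $\delta$ and take $T=\operatorname{diag}(\delta^{\omega_j})$. By Remark 3.2, the inequalities persist when the data are rounded and $x_0$ varies near $x^*$. $\square$

**Corollary 3.7.** *Let $x^*$ be any zero near which $F\not\equiv0$, and let $S$ generate the syzygies at $x^*$. Then a test built from $S$ is passed at every point sufficiently close to $x^*$, and its dimension is the local dimension of the zero set.*

*If $x^*$ is isolated, the test can be chosen so that the points*

$$x_k=x_0+\frac1\mu\,T\big(\operatorname{tr}M_1(c^{(k)}),\dots,\operatorname{tr}M_n(c^{(k)})\big)^{\mathsf T}$$

*satisfy $\|T^{-1}(x_k-x^*)\|_\infty\le\theta^{2^k}$ for all $k$.*

*If $F$ is polynomial, one polynomial matrix $S$ serves for all its zeros.*

*Proof.* After a generic linear change of coordinates, $x^*$ is isolated on a slice whose codimension is the local dimension. So Theorem 3.6 applies.

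If $d=0$ and $x_0$ is close enough to $x^*$, the polydisc contains $x^*$. This zero has multiplicity $\mu$, so by Theorem 3.4(a) it is the only one there. Now use (3.6).

Polynomial syzygies form a finitely generated module. They generate the analytic syzygies at each point, because the algebra of germs is flat over the polynomial ring. $\square$

In the next corollary, $x'$ represents inexact coefficients and $x''$ represents the unknowns.

**Corollary 3.8.** *Let $x^*=(\alpha,\zeta)$, where $\zeta$ is an isolated zero of $F(\alpha,\cdot)$. Let $S$ generate the syzygies of $F$, in all $n$ variables, at $x^*$. The following are equivalent.*

**(i)** *For every neighborhood $V$ of $\zeta$, the system $F(x',\cdot)=0$ has a solution in $V$ for all $x'$ close to $\alpha$.*

**(ii)** *There are passed tests of dimension $d$ at $x^*$, built from $S$, with arbitrarily small diagonal $T$.*

*Proof.* Theorem 3.4(a) shows that (ii) implies (i).

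Assume (i). The local dimension of the zero set is at most $d$, because $x^*$ is isolated on its slice. It is at least $d$, because the projection of every neighborhood of $x^*$ in the zero set contains an open subset of $\mathbb C^d$. Theorem 3.6 gives (ii). $\square$

A procedure that reads only finitely many digits of $\alpha$ cannot establish a zero in $V$ unless there is one for all nearby $x'$. In this sense, the test certifies every isolated zero that can be certified to arbitrary accuracy from approximate coefficients.

## 4. SPECIAL CASES AND APPLICATIONS

**Case $\mu=1$.** Take the monomials $z_1,\dots,z_p$. Then $c\in\mathbb C^p$, and (3.3) becomes

$$g_1(\xi,c)=\dots=g_p(\xi,c)=0 .$$

Thus (2.3) is the ordinary Newton method for a square subsystem. Theorem 3.4 shows that its limit solves *all* $m$ equations.

By Theorem 3.6, with a generating $S$, this case covers every zero near which the solution set is a manifold of dimension $n-\operatorname{rank}F'(x^*)<n$. In particular, it covers the zeros of nonconstant analytic systems with constant rank derivatives.

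**Case $m=n-d$.** Suppose that the zero set has dimension $n-m$ at $x^*$. Then $f_1,\dots,f_m$ form a regular sequence, and their syzygies are generated by the Koszul relations $f_ie_j-f_je_i$ [8]. No information beyond $F$ is needed.

For a square system, every isolated zero is therefore covered, whatever its corank and multiplicity. A passed test remains passed under arbitrary small holomorphic perturbations of $F$. The zero may then split into a cluster, which Theorem 3.4 counts and approximates.

**Application 4.1.** Let $K=N=p$ and $u^{a_i}=z_i^{l_i}$. Use the lifting $s_{\sigma_{ij}}=g_ie_j-g_je_i$. The matrix $H$ is triangular, with diagonal entries at most $\theta$. So (3.1) reduces to $\theta<1$.

For $n=1$, this is Pellet's condition [20] for $\mu$ zeros in a disc. Here $M_1(c)$ is a companion matrix, and $c-\Theta(c)$ is the remainder of $g_1$ modulo its characteristic polynomial. Thus the Bairstow-type iteration for the factor containing these zeros converges from $z^\mu$ whenever Pellet's condition holds, with error at most $\theta^{2^k}$.

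Next let $m=n$, $d=0$ and all $l_i=1$. Suppose that $F'(x_0)$ is invertible, and put $\beta=\|F'(x_0)^{-1}F(x_0)\|_\infty$. Suppose also that, for each $k\ge2$, the Taylor coefficients of degree $k$ at $x_0$ of each component of $F'(x_0)^{-1}F$ have absolute sum at most $\gamma^{k-1}$. Take $T=RI$ and $G=F'(x_0)^{-1}F/R$, with the polydisc contained in $\mathcal D$. Then

$$\theta\le\frac\beta R+\frac{\gamma R}{1-\gamma R}\qquad(\gamma R<1).$$

For $\gamma R=1-1/\sqrt2$, the right side is less than $1$ exactly when $\beta\gamma<3-2\sqrt2$. This is the constant of Wang and Han [21].

**Example 4.2.** The numerical example of [3] is

$$F(x)=\big(x_1-x_2,\ \tfrac12(x_1-x_2)^2\big),\qquad x_0=(0.54,\,0.5).$$

Put $x_1=0.54+u'+z$ and $x_2=0.5+u'$, so that $f_1=z+0.04$. Take $G=F$, the single monomial $z$, and the syzygy $(-f_1/2,\,1)^{\mathsf T}$. Then $\theta=0.04$ and $\eta=0$. The test proves that there is a curve of exact zeros.

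Now add a small nonzero constant to $f_2$. The derivative does not change, and the strict inequalities verified in [3] still hold. There are no zeros, however, so no test is passed. Criteria of the kind studied in [3], [6] do not distinguish these two systems.

**Example 4.3.** Let $g_1,g_2,g_3$ be the minors, in columns $12$, $13$ and $23$, of a holomorphic matrix

$$\begin{pmatrix}\varphi_1&\varphi_2&\varphi_3\\ \psi_1&\psi_2&\psi_3\end{pmatrix}.$$

Suppose that each entry differs by at most $\varepsilon$, in the norm of $\mathcal B$, from the corresponding entry of

$$\begin{pmatrix}z_1&z_2&0\\0&z_1&z_2\end{pmatrix}.$$

The entries may also depend on $u'\in\mathbb D^d$. With the monomials $z_1^2,\ z_1z_2,\ z_2^2$, we get $\theta\le3\varepsilon+2\varepsilon^2$. Laplace expansion gives the lifting

$$s_{12}=(-\psi_3,\psi_2,-\psi_1)^{\mathsf T},\qquad s_{23}=(\varphi_3,-\varphi_2,\varphi_1)^{\mathsf T},\qquad s_{13}=z_2s_{12}+z_1s_{23}.$$

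The entries in the three columns of $H$ are at most $0$, $\varepsilon$ and $2\varepsilon$, respectively. Hence $\eta\le3\varepsilon$, and the test is passed for $\varepsilon\le1/4$.

On every slice, these three equations in two unknowns have exactly three solutions, counted with multiplicity. Newton's method approximates them whether or not they coincide. For $\varepsilon=0$ they form a triple zero at which the whole Jacobian vanishes.

**Example 4.4.** Let $d=p=1$ and $F=(\varphi\psi,\ \varphi\chi)$, where $\|\varphi-z\|$, $\|\psi-z\|$ and $\|\chi-u'\|$ are at most $0.4$. Use the monomials $z^2$ and $u'z$, and the syzygy $(-\chi,\psi)^{\mathsf T}$. Then $\theta\le0.96$ and $\eta\le0.4$, so the test is passed with $\mu=2$. It is not free.

The solution set consists of the curve $\varphi=0$ and the point $\psi=\chi=0$, which may be embedded in the curve. The eigenvalues of $M_1(c^*)$ are the zeros of $\varphi(\xi,\cdot)$ and $\psi(\xi,\cdot)$ in $\mathbb D$. The second one need not solve (1.1). This is why Theorem 3.4(c) selects a point by its residual.

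## CONCLUSION

For complex analytic systems, known syzygies can replace the constant rank hypothesis in a semilocal theorem, and the conclusion then concerns exact zeros. The criterion (3.1) gives existence, dimension, and convergence of Newton's method for the auxiliary system. With generating syzygies, it can be met near every zero at which the system is not identically zero. Bounds on the precision required of the starting point remain to be found.

## REFERENCES

1. Akoglu, T.A., Hauenstein, J.D. & Szanto, A.: Certifying solutions to overdetermined and singular polynomial systems over $\mathbb Q$. *J. Symbolic Comput.* **84** (2018).
2. Alonso, M.E. & Lombardi, H.: Local Bézout theorem for Henselian rings. *Collect. Math.* **68** (2017).
3. Argyros, I.K. & Hilout, S.: Semilocal convergence of Newton's method for singular systems with constant rank derivatives. *J. Korean Soc. Math. Educ. Ser. B* **18** (2011).
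4. Burr, M., Lee, K. & Leykin, A.: Isolating clusters of zeros of analytic systems using arbitrary-degree inflation. *Proc. ISSAC* (2023).
5. Dedieu, J.P. & Kim, M.-H.: Newton's method for analytic systems of equations with constant rank derivatives. *J. Complexity* **18** (2002), 187–209.
6. Dedieu, J.P. & Shub, M.: Newton's method for overdetermined systems of equations. *Math. Comp.* **69** (2000), 1099–1115.
7. Duff, T., Hein, N. & Sottile, F.: Certification for polynomial systems via square subsystems. *J. Symbolic Comput.* **109** (2022).
8. Eisenbud, D.: *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
9. Etessami, K. & Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* **56** (2009).
10. Giusti, M., Lecerf, G., Salvy, B. & Yakoubsohn, J.-C.: On location and approximation of clusters of zeros: case of embedding dimension one. *Found. Comput. Math.* **7** (2007).
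11. Giusti, M. & Yakoubsohn, J.-C.: Approximation numérique de racines isolées multiples de systèmes analytiques. *Ann. H. Lebesgue* **3** (2020).
12. Grauert, H.: Über die Deformation isolierter Singularitäten analytischer Mengen. *Invent. Math.* **15** (1972), 171–198.
13. Greuel, G.-M., Lossen, C. & Shustin, E.: *Introduction to Singularities and Deformations*. Springer, 2007.
14. Hauenstein, J.D. & Sottile, F.: Algorithm 921: alphaCertified: certifying solutions to polynomial systems. *ACM Trans. Math. Software* **38** (2012).
15. Hauenstein, J.D., Mourrain, B. & Szanto, A.: On deflation and multiplicity structure. *J. Symbolic Comput.* **83** (2017).
16. Kantorovich, L.V. & Akilov, G.P.: *Functional Analysis*. Pergamon Press, 1982.
17. Leykin, A., Verschelde, J. & Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* **359** (2006).
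18. Mantzaflaris, A., Mourrain, B. & Szanto, A.: A certified iterative method for isolated singular roots. *J. Symbolic Comput.* **115** (2023).
19. Mourrain, B.: A new criterion for normal form algorithms. *Proc. AAECC-13*, Springer, 1999.
20. Pellet, A.: Sur un mode de séparation des racines des équations et la formule de Lagrange. *Bull. Sci. Math.* **5** (1881).
21. Wang, X.H. & Han, D.F.: On dominating sequence method in the point estimate and Smale theorem. *Sci. China Ser. A* **33** (1990).
22. Xu, X. & Li, C.: Convergence criterion of Newton's method for singular systems with constant rank derivatives. *J. Math. Anal. Appl.* **345** (2008), 689–701.
23. Zeng, Z.: A Newton's iteration converges quadratically to nonisolated solutions too. *Math. Comp.* **92** (2023), 2795–2824.
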